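\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tr}{\mathcal{T}_{\mathrm{rec}}}
\newcommand{\Te}{\mathcal{T}_{\mathrm{esc}}}
\newcommand{\de}{d_{\mathrm{eff}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Recurrence and Escape Times for Underdamped\\ Langevin Dynamics from an Arbitrary Initialization}
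\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, G\"urb\"uzbalaban and Zhu proved that the underdamped Langevin dynamics (ULD) either leaves a shrinking neighborhood of a given local minimum before a recurrence time, or stays near that minimum until an escape time. Their theorem does not say that the second alternative ever occurs, and its stepsize vanishes as the escape time grows. We remove both limitations. We prove the dichotomy with a stepsize that depends only on the curvature bounds, and with the dimension replaced by a trace of the inverse Hessian. For strongly Morse objectives we then eliminate the first alternative. From any initial point, ULD settles near a local minimum within time $\mathcal O(m^{-1/2}N\log\beta)$ and remains there for an exponentially long time. Here $m$ is the Morse constant, and $N$ and $\beta$ are the initial gap and the inverse temperature in natural units. This result also involves only an effective dimension, so it applies when the thermal energy far exceeds the energy scale of the landscape. The recurrence time, the temperature, the stepsize and the exponent of the escape time are all optimal up to absolute constants. The reversible algorithm needs time $\Omega(m^{-1}N\log\beta)$ on the same class. A semi-implicit discretization turns this gain in time into a gain in gradient evaluations.
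\end{abstract}

\section{Introduction}

Consider the problem of minimizing a smooth non-convex function $F:\R^d\to\R$, for instance an empirical risk on a fixed data set. The Langevin dynamics (LD) with stepsize $\eta$ and inverse temperature $\beta$ is
\[
X_{k+1}=X_k-\eta\nabla F(X_k)+\sqrt{2\eta\beta^{-1}}\,Z_{k+1},
\]
with independent standard Gaussian vectors $Z_k$. At low temperature it spends long periods near local minima. Tzen, Liang and Raginsky \cite{TLR} described this behavior by a short \emph{recurrence time} and a long \emph{escape time}. Their recurrence time is of order $1/m$ up to a logarithm, where $m$ is the least eigenvalue of the Hessian at the minimum.

LD discretizes a reversible diffusion. A standard non-reversible alternative is
\[
dV=-\gamma V\,dt-\nabla F(X)\,dt+\sqrt{2\gamma\beta^{-1}}\,dB,\qquad dX=V\,dt .
\]
Freezing the gradient during each step gives the \emph{underdamped Langevin dynamics} (ULD) of \cite{Cheng}:
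\begin{align}
V_{k+1}&=\psi_0(\eta)V_k-\psi_1(\eta)\nabla F(X_k)+\sqrt{2\gamma\beta^{-1}}\,Z_{k+1},\label{eq:V}\\
X_{k+1}&=X_k+\psi_1(\eta)V_k-\psi_2(\eta)\nabla F(X_k)+\sqrt{2\gamma\beta^{-1}}\,Z'_{k+1}.\label{eq:X}
\end{align}
Here $\psi_0(t)=e^{-\gamma t}$, $\psi_{j+1}(t)=\int_0^t\psi_j$, and the pairs $(Z_k,Z_k')$ are independent copies of $(\int_0^\eta\psi_0\,dB,\int_0^\eta\psi_1\,dB)$. We also study the \emph{semi-implicit} version (SULD), a noisy heavy-ball method, which keeps \eqref{eq:V} and replaces \eqref{eq:X} by
\begin{equation}\label{eq:SX}
X_{k+1}=X_k+\eta V_{k+1}.
\end{equation}

The main theorem of Gao, G\"urb\"uzbalaban and Zhu \cite[Theorem 3]{GGZ} concerns ULD with $\gamma=2\sqrt m$, started within distance $r$ of a local minimum $x_*$ with Hessian $H$. It states that with probability at least $1-\delta$ one of the following events occurs:
\begin{itemize}
\item[(E1)] $\|X_k-x_*\|\ge\frac12(\varepsilon+re^{-\sqrt mk\eta})$ for some $k$ with $k\eta\le\Tr$;
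\item[(E2)] $\|X_k-x_*\|\le\varepsilon+re^{-\sqrt mk\eta}$ whenever $\Tr\le k\eta\le\Te=\Tr+\cT$.
\end{itemize}
The recurrence time is $\Tr=\mathcal O(m^{-1/2}|\log m|\log(r/\varepsilon))$. The hypotheses include dissipativity and
\begin{equation}\label{eq:old}
\beta=\Omega\Big(\frac{d+\log((1+\cT)/\delta)}{m\varepsilon^2}\Big),\qquad
\eta=\mathcal O\Big(\frac{m^{5/4}\delta}{\sqrt{(d+\beta)\Te}}\Big).
\end{equation}
The implied constants in $\Tr$ and $\beta$ blow up as a second eigenvalue of $H$ approaches $m$.

This theorem leaves three issues open. First, it says nothing once (E1) occurs, and (E1) occurs at $k=0$ whenever $\|X_0-x_*\|\ge(r+\varepsilon)/2$. So it does not show that ULD finds a local minimum, or that it does so faster than LD. Second, by \eqref{eq:old} an exponentially long escape time forces an exponentially small stepsize, and then the recurrence time itself amounts to exponentially many iterations. Third, the temperature condition treats all $d$ directions as if they were as flat as the flattest one.

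\medskip\noindent\textbf{Contributions.}
We resolve these three issues. Let $M$ be the Lipschitz constant of $\nabla F$ and $\kappa=M/m$.

Theorem~\ref{thm:local} and Corollary~\ref{cor} prove the dichotomy for all $\eta\lesssim\sqrt m/M$, with $\tr H^{-1}$ in place of $d/m$. The factor $|\log m|$, the dependence on eigenvalue gaps and the dissipativity assumption all disappear.

Our main result, Theorem~\ref{thm:global}, has no alternative (E1). It assumes the strongly Morse condition, which \cite{TLR,GGZ} use for their generalization bounds. From any initial point, ULD settles near a local minimum within a time proportional to $m^{-1/2}$, with a single logarithmic factor, and stays there for an exponentially long time. The temperature is restricted only through an effective dimension, which can be smaller than $d$ by a factor of order $\kappa$.

Section~\ref{sec:lower} gives matching lower bounds for the temperature, the escape time, the stepsize and the recurrence time. It also shows that the recurrence time of LD is proportional to $m^{-1}$ at best. The square-root acceleration is thus a separation between the two dynamics. For SULD it saves a factor $\sqrt\kappa$ in gradient evaluations, provided the initial gap is not too large.

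\medskip\noindent\textbf{Other related work.}
The closest global result is due to Hu, Li and Zhou \cite{HLZ}. Building on Kifer \cite{Kifer}, they show under a linearization assumption that a heavy-ball diffusion passes a chain of non-degenerate saddles in logarithmic time. Their result is asymptotic in the noise level, with a constant depending on $F$. Lee, Ramil and Seo prove cut-off \cite{LRS1} and the Eyring--Kramers law \cite{LRS2} for the underdamped diffusion, again in the small-noise limit. Hitting times for LD are bounded in \cite{ZLC,CDT}.

Accelerated optimization methods find approximate local minima at the rate $\tilde{\mathcal O}(\epsilon^{-7/4})$ \cite{CDHS,JNJ,LL}, and restart-free dynamics reach first-order stationary points at this rate \cite{OMT,Her,US}. Our bound for SULD has the same polynomial order, so we claim no new oracle complexity. Those methods use no additive noise or very small perturbations. Here the noise acts at every step, and may be as strong as trapping allows. Bou-Rabee \cite{BR} shows that standard kinetic discretizations, including ULD, do not accelerate when tuned from the curvature bounds alone. Our tuning of SULD also uses the Lipschitz constant of the Hessian and the initial gap, as is done for the deterministic heavy ball on strongly convex functions in \cite{Ver}.

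Several ideas in the proofs come from earlier work. The window-by-window Gaussian estimate follows \cite{BG,TLR,GGZ}. The principle that a trajectory either dissipates energy or stays localized is from \cite{JNJ}. Gradients at averaged iterates are used in \cite{LL,OMT}, and corrected heavy-ball energies in \cite{Ver}. Comparing two trajectories to show that few noise realizations stay near a saddle goes back to \cite{JGN}. Subtracting a linear stochastic convolution is a standard device for stochastic PDEs \cite{DD}. We use a separate convolution for each time window, built from the current Hessian, and pay for the changes of Hessian with dissipated energy. Our chain of saddles is inspired by \cite{Du}.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_j(\cdot)$ for eigenvalues. The letters $c,C$ denote positive absolute constants that may change from line to line. Each result asserts that it holds for $c$ small enough and $C$ large enough. From now on, the constants in $\mathcal O(\cdot)$ are absolute too.

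\section{Main results}\label{sec:main}

We fix a curvature scale $m\in(0,M]$ and a length scale $\rho>0$, and make the following assumption.

\begin{assumption}\label{as:smooth}
\begin{itemize}
\item[(i)] $F\in C^2(\R^d)$, $\|\nabla^2F\|\le M$, and $\nabla^2F$ is $L$-Lipschitz with $L\rho\le m$.
\item[(ii)] $\gamma=2\sqrt m$. For a sufficiently small absolute constant $c_0$, the stepsize satisfies $\eta\le c_0\sqrt m/M$ for ULD and $\eta\le c_0/\sqrt M$ for SULD.
\end{itemize}
\end{assumption}

All results of this section hold for both ULD and SULD.

\subsection{Recurrence and escape near a given local minimum}

The first theorem says that a visit of duration $1/\sqrt m$ to a neighborhood of a minimum traps the trajectory. No information on the velocity is needed. Here one can take $\rho=m/L$.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{as:smooth} hold, and let $x_*$ be a local minimum with $H=\nabla^2F(x_*)\succeq mI$. Let $0<\varepsilon\le R\le c\rho$, $\cT>0$, $\delta\in(0,1)$ and
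\begin{equation}\label{eq:beta}
\beta\ge\frac{C}{\varepsilon^2}\Big(\tr H^{-1}+\frac1m\log\frac{2+\sqrt m\,\cT}{\delta}\Big).
\end{equation}
For any $(X_0,V_0)$, with probability at least $1-\delta$ one of the following holds:
\begin{itemize}
\item[(1)] $\|X_k-x_*\|>R$ for some $k\le\lceil1/(\eta\sqrt m)\rceil$;
\item[(2)] $\|X_k-x_*\|\le\varepsilon/2+CRe^{-c\sqrt mk\eta}$ whenever $k\eta\le\cT$.
\end{itemize}
\end{theorem}

In the form used in \cite{GGZ}, this reads as follows.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:smooth} and \eqref{eq:beta} hold, with $x_*$ as above and $0<\varepsilon\le\min\{r,c\rho\}$. Set
\[
\Tr=\frac{\log(r/\varepsilon)+C}{\sqrt m},\qquad \Te=\Tr+\cT .
\]
With probability at least $1-\delta$, either \emph{(E1)} occurs, or $\|X_k-x_*\|\le\varepsilon$ whenever $\Tr\le k\eta\le\Te$.
\end{corollary}

The stepsize does not depend on $\cT$, $\delta$, $\varepsilon$, $\beta$ or $d$. At the largest allowed stepsize, $\Tr$ corresponds to $\mathcal O(\kappa\log(2r/\varepsilon))$ iterations of ULD and $\mathcal O(\sqrt\kappa\log(2r/\varepsilon))$ iterations of SULD, however long the escape time is.

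\subsection{Recurrence from an arbitrary initial point}

To remove the first alternative, we need a condition on the landscape away from $x_*$.

\begin{assumption}\label{as:morse}
$F$ is bounded below, and $\|\nabla F(x)\|\le m\rho$ implies $\min_j|\lambda_j(\nabla^2F(x))|\ge m$.
\end{assumption}

An $(\varepsilon_0,m)$-strongly Morse function, in the sense of \cite{MBM} and \cite[Appendix E]{GGZ}, satisfies this implication with $\rho=\min\{m/L,\varepsilon_0/m\}$. Define the normalized initial gap and the effective dimension by
\begin{equation}\label{eq:N}
N=1+\frac{F(X_0)-\inf F}{m\rho^2},\qquad
\de=\sup_x\sum_{j=1}^d\frac{m}{\max\{\lambda_j(\nabla^2F(x)),m\}}\le d .
\end{equation}

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{as:smooth} and \ref{as:morse} hold, with $X_0$ arbitrary and $V_0=0$. For SULD assume also $\eta\le c\,m^{-1/2}N^{-1/4}$. Let $0<\varepsilon\le c\rho$, $\delta\in(0,1)$ and
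\[
\beta\ge\frac{C(1+\de)}{m\varepsilon^2}.
\]
Define
\[
\Tr=\frac{C}{\sqrt m}\Big(N\log(\beta m\rho^2)+\log\frac1\delta\Big),\qquad
\Te=\frac{\delta}{\sqrt m}\,e^{c\beta m\varepsilon^2},
\]
and suppose $\Tr\le\Te$. Then with probability at least $1-\delta$ there is a local minimum $x_*$ such that
\[
\|X_k-x_*\|\le\varepsilon\qquad\text{whenever}\quad\Tr\le k\eta\le\Te .
\]
\end{theorem}

The minimum $x_*$ is random and need not be global. As an example of the effective dimension, let $F=F_0+\frac12\ip{x}{Sx}$, where $\nabla^2F_0\succeq-KI$ and the regularizer $S$ has eigenvalues $s_j>0$. Weyl's inequality gives $\de\le\sum_jm/\max\{s_j-K,m\}$. This stays bounded as $d\to\infty$ if $\sum_j1/s_j<\infty$.

When $\de\ll d$, a direct descent argument fails. In a time $1/\sqrt m$ the noise injects energy of order $d/\beta$, which can be much larger than the energy $m\rho^2$ released by passing a saddle. We remove the thermal motion of the stiff directions before measuring the energy. The resulting estimate also shows that waiting near a saddle does not accumulate heat, so the condition on $\beta$ needs no extra logarithm.

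\section{Lower bounds}\label{sec:lower}

\subsection{Temperature, escape time and stepsize}

Quadratic objectives satisfy our assumptions on $F$ for every $\rho$, with $\de=m\tr H^{-1}$. They already show that the conditions on $\beta$, the exponent in $\Te$, and Assumption~\ref{as:smooth}(ii) can be improved only by constant factors.

\begin{proposition}\label{prop:quad}
Let $F(x)=\frac12\ip{x}{Hx}$, where $H$ has extreme eigenvalues $m>0$ and $M$, and let $\gamma=2\sqrt m$.
\begin{itemize}
\item[(i)] Let Assumption~\ref{as:smooth}(ii) hold, and let $t_0\ge0$, $\sqrt m\,\cT\ge8$ and $\delta\le1/50$. Suppose that with probability at least $1-\delta$, ULD or SULD satisfies $\|X_k\|\le\varepsilon$ whenever $t_0\le k\eta\le t_0+\cT$. Then
\[
\beta\ge\frac c{\varepsilon^2}\Big(\tr H^{-1}+\frac1m\log\frac{\sqrt m\,\cT}\delta\Big).
\]
\item[(ii)] Let $\kappa\ge12$. The iteration matrix has spectral radius greater than one if $\eta\ge6\sqrt m/M$ for ULD, or if $\eta\ge3/\sqrt M$ for SULD.
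\end{itemize}
\end{proposition}

Part (ii) is a familiar stability computation (compare \cite{BR}), included for completeness.

\subsection{Recurrence time}

The next theorem shows that the product $N\log(\beta m\rho^2)$ in Theorem~\ref{thm:global} is necessary, and that LD is slower on the same objective.

\begin{theorem}\label{thm:lower}
Let $m,\rho>0$, $M\ge Cm$, and let $K\ge2$ be an integer. There is a function $F$ on $\R^{K+1}$ that satisfies Assumptions~\ref{as:smooth}(i) and \ref{as:morse}, has $N\le CK$ for $X_0=0$, and has the following property. Let $\beta m\rho^2\ge CK$, $\gamma=2\sqrt m$ and $X_0=V_0=0$. With probability at least $9/10$, $X_k$ is at distance at least $\rho$ from every local minimum for all $k$ such that
\begin{itemize}
\item[(i)] $k\eta\le c\,m^{-1/2}K\log(\beta m\rho^2)$, for ULD or SULD with any $\eta\le c/\sqrt m$;
\item[(ii)] $k\eta\le c\,m^{-1}K\log(\beta m\rho^2)$, for LD with any $\eta\le c/m$.
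\end{itemize}
One coordinate of $F$ is a decoupled quadratic with curvature $M$.
\end{theorem}

The decoupled coordinate makes LD unstable for $\eta>2/M$, and makes the other two schemes unstable in the ranges of Proposition~\ref{prop:quad}(ii). Hence, for large $\kappa$, the theorem covers every stable stepsize. The table gives the worst-case cost of settling near a local minimum at the best stable stepsize. It is for fixed $\delta\le1/2$, large $\kappa$ and $N$, and $\beta$ in the range of both theorems, with $\Lambda=\log(\beta m\rho^2)$.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & time $k\eta$ & gradient evaluations\\
\midrule
LD & $\Omega(N\Lambda/m)$ & $\Omega(\kappa N\Lambda)$\\
ULD & $\Theta(N\Lambda/\sqrt m)$ & $\Theta(\kappa N\Lambda)$\\
SULD, for $N\le\kappa^2$ & $\Theta(N\Lambda/\sqrt m)$ & $\Theta(\sqrt\kappa\,N\Lambda)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

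On strongly Morse objectives, the dichotomy of \cite{GGZ} can be replaced by an unconditional statement: underdamped dynamics finds a local minimum on the time scale $m^{-1/2}$ and then stays near it for an exponentially long time. For ULD we determined the recurrence time, the temperature and the stepsize up to absolute constants. We did not optimize these constants or examine whether the additional stepsize restriction for SULD is necessary. The dynamics with an antisymmetric drift, also studied in \cite{GGZ}, is not treated here.

\appendix

\section{Proof of results in Section~\ref{sec:main}}

\subsection{Rescaling and the linear dynamics}

Put $x_k=X_k/\rho$, $v_k=V_k/(\rho\sqrt m)$ and $h=\sqrt m\,\eta$. Replace $F$ by $F(\rho\,\cdot)/(m\rho^2)$ and $\beta$ by $\beta m\rho^2$, divide lengths by $\rho$, and multiply times by $\sqrt m$. Both schemes keep their form. In all the appendices we therefore assume
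\[
m=\rho=1,\qquad\gamma=2,\qquad M=\kappa,\qquad L\le1 .
\]
Assumption~\ref{as:smooth}(ii) gives $h\sqrt\kappa\le c_0$ for both schemes, and $h\kappa\le c_0$ for ULD. With $a=e^{-2h}$ and $b=(1-a)/2\le h$, both can be written as
\begin{equation}\label{eq:scheme}
v_{k+1}=av_k-b\nabla F(x_k)+\xi_{k+1},\qquad x_{k+1}=x_k+pv_k+qv_{k+1}+h\zeta_{k+1},
\end{equation}
where $p,q\ge0$, $p+q=h$ and $\xi_k=2\beta^{-1/2}Z_k$. For SULD, $p=0$ and $\zeta_k=0$. For ULD, eliminating the gradient from \eqref{eq:X} gives $h\zeta_k=2\beta^{-1/2}(Z_k'-qZ_k)$ and
\begin{equation}\label{eq:p}
q=\frac{\psi_2(h)}{\psi_1(h)},\qquad p=\frac12-\frac{h}{e^{2h}-1}=\frac h2-\frac{h^2}6+\mathcal O(h^3).
\end{equation}
We call $\nu_k=(\xi_k,\zeta_k)$ the \emph{input}. In any orthonormal basis its $d$ coordinate pairs are independent and identically distributed. For ULD their covariance is $\frac h\beta(\operatorname{diag}(4,\frac13)+\mathcal O(h))$, because $\psi_1(t)-q\psi_0(t)=t-h/2+\mathcal O(h^2)$ on $[0,h]$. Hence, for both schemes,
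\begin{equation}\label{eq:cov}
\operatorname{Cov}(\nu_k)\preceq\frac{5h}\beta I,\qquad \operatorname{Cov}(\xi_k\mid\zeta_k)=\varsigma^2I\quad\text{with }\varsigma^2\ge\frac h\beta .
\end{equation}
Let $\cF_k$ be generated by $\nu_1,\dots,\nu_k$. Set $n=\lceil1/h\rceil$, so that $1\le nh<(n+1)h\le2$. The $i$th \emph{window} is $I_i=\{in,\dots,(i+1)n\}$. Consecutive windows share one index.

For the potential $\lambda x^2/2$ on $\R$, put $\theta=\sqrt{|\lambda|}$ and $z=(x,v/\theta)$. Then \eqref{eq:scheme} becomes $z_{k+1}=A_\lambda z_k+\varpi_{k+1}$, where
\begin{equation}\label{eq:A}
A_\lambda=\begin{pmatrix}1-bq\lambda&(p+aq)\theta\\-b\lambda/\theta&a\end{pmatrix},\qquad
\det A_\lambda=a+bp\lambda,\qquad
\varpi_k=\begin{pmatrix}q\xi_k+h\zeta_k\\ \xi_k/\theta\end{pmatrix}.
\end{equation}
Let $[z]_1$ denote the first entry of $z$. Adding $f$ to $\xi_{j+1}$ changes $x_{j+1+k}$ by $G_k(\lambda)f$, where $G_k(\lambda)=[A_\lambda^k(q,1/\theta)^T]_1$.

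\begin{lemma}\label{lem:linear}
Let $1\le|\lambda|\le\kappa$ and $\tau=h\theta$.
\begin{itemize}
\item[(i)] If $\lambda>0$, then $\|A_\lambda^k\|\le Ce^{-ckh}$ for $k\ge0$, $\|A_\lambda^{-k}\|\le C$ for $0\le k\le n$, and
\begin{equation}\label{eq:obs}
h\sum_{k=0}^n[A_\lambda^kz]_1^2\ge c\|z\|^2\qquad(z\in\R^2).
\end{equation}
\item[(ii)] If $\lambda<0$, then $G_k(\lambda)=\varphi_+\mu_+^k+\varphi_-\mu_-^k$, where
\[
e^{\tau/3}\le\mu_+\le e^{2\tau},\qquad0<\mu_-\le e^{-\tau/3},\qquad c\le\theta\varphi_+\le C,\qquad\theta|\varphi_-|\le C .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $A=A_\lambda$. Since $h\le\tau\le c_0$,
\[
A=I+\tau B+\mathcal O(\tau^2),\qquad B=\begin{pmatrix}0&1\\-\operatorname{sgn}\lambda&-2/\theta\end{pmatrix}.
\]

(i) For $\theta\in[1,2]$, the matrices $B$ form a compact family whose eigenvalues have negative real part. The solution $P$ of $B^TP+PB=-I$ thus satisfies $cI\preceq P\preceq CI$. Then $A^TPA=P-\tau I+\mathcal O(\tau^2)\preceq(1-c\tau)P$, which gives the first bound.

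For $\theta\ge2$, the eigenvalues of $B$ have imaginary parts of modulus at least $\sqrt3/2$. So $(A-I)/\tau$ has separated conjugate eigenvalues and bounded spectral projections. It follows that $\|A^k\|\le C(\det A)^{k/2}$. Moreover $\det A\le a+c_0h\le e^{-h}$, since either $p=0$ or $h\kappa\le c_0$.

The second bound follows from the $2\times2$ identity $\|A^{-k}\|=\|A^k\|/(\det A)^k$ and from $\det A\ge a$.

For \eqref{eq:obs}, fix a small absolute $s>0$, take $c_0\le s$, and put $\ell=\lceil s/\tau\rceil\le n/2$. Then $A^\ell=I+\ell\tau B+\mathcal O(s^2)$ is bounded and has upper right entry at least $s/2$. Hence, for $k\le n/2$,
\[
\|z\|^2\le C\|A^kz\|^2\le C\big([A^kz]_1^2+[A^{k+\ell}z]_1^2\big).
\]
Summing over these $k$ proves \eqref{eq:obs}.

(ii) Now $B$ is symmetric, with eigenvalues $s=\sqrt{1+\theta^{-2}}-\theta^{-1}\in[\sqrt2-1,1]$ and $-1/s$. The spectral projection for $s$ has upper right entry $s/(1+s^2)\ge1/3$. The eigenvalues and projections of $(A-I)/\tau$ differ from those of $B$ by $\mathcal O(\tau)$. Since $\theta\cdot(q,1/\theta)=(0,1)+\mathcal O(\tau)$, the claims follow.
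\end{proof}

For a symmetric $H$ with $I\preceq H\preceq\kappa I$, we use the coordinates $z=(x,H^{-1/2}v)$. The iteration matrix $A$ for the potential $\frac12\ip x{Hx}$ is then an orthogonal direct sum of blocks $A_\lambda$.

\begin{lemma}\label{lem:noise}
Let $W_k$ be the solution of this linear scheme in the coordinates $z$, started from zero and driven by the Gaussian input on a deterministic set of steps. For every $i$ and $u\ge0$,
\[
\PP\Big(\max_{k\in I_i}\|W_k\|^2>C(\tr H^{-1}+u)/\beta\Big)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
The process $M_k=A^{(i+1)n-k}W_k$, $k\le(i+1)n$, has independent centered Gaussian increments. By Lemma~\ref{lem:linear}(i), $\|W_k\|\le C\|M_k\|$ on $I_i$. The blocks are independent. In the block $\lambda$ we have $\E\|\varpi_k\|^2\le Ch/(\beta\lambda)$, by \eqref{eq:cov} and $h^2\lambda\le1$. The terminal covariance of that block therefore has trace at most $\frac{Ch}{\beta\lambda}\sum_ke^{-2ckh}\le C/(\beta\lambda)$. Apply Lemma~\ref{lem:gauss}.
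\end{proof}

\subsection{Proof of Theorem~\ref{thm:local} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $x_*=0$ and $z_k=(x_k,H^{-1/2}v_k)$. Since $\|\nabla F(x)-Hx\|\le\|x\|^2/2$,
\begin{equation}\label{eq:duhamel}
z_k=A^kz_0+W_k+\sum_{j<k}A^{k-1-j}e_j,\qquad\|e_j\|\le h\|x_j\|^2 .
\end{equation}
Apply Lemma~\ref{lem:noise} on at most $1+\cT$ windows. By \eqref{eq:beta}, with probability at least $1-\delta$ we have $\|W_k\|\le\varepsilon/4$ for all $k\le\max\{n,\cT/h\}$. Work on this event, and suppose that $\|x_k\|\le R$ for all $k\le n$.

For these $k$, \eqref{eq:duhamel} shows that the position part of $A^kz_0$ has norm at most $R+\varepsilon/4+CR^2\le CR$. Summing \eqref{eq:obs} over the blocks gives $\|z_0\|\le CR$. So there are absolute constants $c_1,C_1$ with $\|A^k\|\le Ce^{-c_1kh}$ and $\|A^kz_0\|\le C_1Re^{-c_1kh}$.

We show by induction that $\|z_k\|\le B_k:=\varepsilon/2+2C_1Re^{-c_1kh/2}$ for $kh\le\cT$. The first two terms of \eqref{eq:duhamel} contribute at most $B_k/2$. As $B_j\le CR$, the sum contributes at most
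\[
CRh\sum_{j<k}e^{-c_1(k-1-j)h}B_j\le CRB_k .
\]
This is at most $B_k/2$ when $R\le c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $k_0=\lceil h^{-1}\log(r/\varepsilon)\rceil$. If (E1) fails, then $\|x_k-x_*\|<\varepsilon$ for $k_0\le k\le k_0+n$. Apply Theorem~\ref{thm:local} conditionally on $\cF_{k_0}$, with $R=\varepsilon$ and horizon $\cT+C$. The resulting bound $\varepsilon/2+C\varepsilon e^{-c(k-k_0)h}$ is at most $\varepsilon$ for $kh\ge\Tr$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

Fix an absolute constant $r\in(0,1/2)$, small enough to be an admissible value of $R$ in Theorem~\ref{thm:local} and for the proof of Proposition~\ref{prop:saddle}. We say that window $i$ \emph{rests at} a critical point $x_c$ if $\|x_k-x_c\|\le r$ for all $k\in I_i$. By Lemma~\ref{lem:morse}, the balls of radius $r$ around distinct critical points are disjoint. A \emph{saddle} means any critical point that is not a local minimum.

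The theorem follows from two propositions, which are proved in Sections~\ref{sec:count} and \ref{sec:saddle}.

\begin{proposition}\label{prop:count}
For any integer $J\ge1$, with probability at least $1-5Je^{\de-c\beta}$, all but at most $CN$ of the windows $0,\dots,J-1$ rest at a critical point.
\end{proposition}

\begin{proposition}\label{prop:saddle}
Let $x_c$ be a saddle and $\beta\ge1$. For any initial state and any integer $t\ge0$,
\[
\PP\big(\|x_k-x_c\|\le r\text{ for all }k\le tn\big)\le C\sqrt\beta\,e^{-t/12}.
\]
\end{proposition}

\subsubsection{Completing the proof of Theorem~\ref{thm:global}}

If $x_{in}$ is within distance $r$ of a saddle, let $t_i\ge0$ be the number of consecutive windows, starting with window $i$, that rest at this saddle. Otherwise let $t_i=0$. By Proposition~\ref{prop:saddle} and the Markov property,
\[
\E\big[e^{(t_i+1)/24}\mid\cF_{in}\big]\le C\sqrt\beta\le\beta .
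\]
Define $\sigma_0=0$ and $\sigma_{l+1}=\sigma_l+t_{\sigma_l}+1$. These are stopping times for $(\cF_{in})_{i\ge0}$, so $\E e^{\sigma_l/24}\le\beta^l$. By construction, none of the windows $\sigma_1-1,\sigma_2-1,\dots$ rests at a saddle.

Let $Q$ be the least integer exceeding the bound $CN$ of Proposition~\ref{prop:count}, and put
\[
J=\lceil24(Q\log\beta+\log(3/\delta))\rceil\le\Tr\le\Te=\delta e^{c\beta\varepsilon^2}.
\]
Markov's inequality gives $\PP(\sigma_Q>J)\le\delta/3$. The failure probability in Proposition~\ref{prop:count} is also at most $\delta/3$, because $\varepsilon$ is small and $\beta\ge C(1+\de)$. Outside these two events, one of the $Q$ windows $\sigma_1-1,\dots,\sigma_Q-1$ rests at a critical point. That point must be a local minimum, and the window has index less than $J$.

Every local minimum has $H\succeq I$ and $\tr H^{-1}\le\de$. For each $i<J$, at most one local minimum lies within distance $r$ of $x_{in}$. When there is one, apply Theorem~\ref{thm:local} to it conditionally on $\cF_{in}$, with $R=r$, horizon $\Te$ and failure probability $\delta/(3J)$. Condition \eqref{eq:beta} holds if the constant $c$ in $\Te$ is small, since
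\[
\log\frac{3J(2+\Te)}\delta\le\log6+2c\beta\varepsilon^2 .
\]
A union bound now shows that, with probability at least $1-\delta$, some local minimum $x_*$ satisfies
\[
\|x_k-x_*\|\le\varepsilon/2+Ce^{-c(kh-2J)}\qquad\text{for }2J\le kh\le\Te .
\]
Since $\log(1/\varepsilon)\le\frac12\log\beta$, the right side is at most $\varepsilon$ for $kh\ge\Tr$. \qed

\subsubsection{Proof of Proposition~\ref{prop:count}}\label{sec:count}

We use two deterministic lemmas, proved in Section~\ref{sec:aux}. In both, the inputs of \eqref{eq:scheme} are arbitrary vectors, with $\zeta=0$ for SULD. Define the energy
\[
\cE(x,v)=\begin{cases}
F(x)+\dfrac{ap+q}{2b}\|v\|^2&\text{for ULD},\\[2ex]
F(x)-\dfrac{ah}{1+a}\ip{\nabla F(x)}v+\Big(\dfrac{a^2h}{(1+a)b}+\dfrac h2\Big)\|v\|^2&\text{for SULD}.
\end{cases}
\]

\begin{lemma}\label{lem:energy}
We have $\cE(x,v)-\inf F\ge\frac12(F(x)-\inf F)+\frac14\|v\|^2$. There is a continuous function $\chi(x,v)\in\R^{2d}$ such that, if one step with input $\nu$ leads from $(x,v)$ to $(x',v')$, then
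\begin{gather}
\|\chi(x,v)\|^2+|\cE(x,v)-F(x)|\le C(\|v\|^2+\|v'\|^2+\|\nu\|^2),\label{eq:chi}\\
\cE(x',v')-\cE(x,v)\le-\frac h4(\|v\|^2+\|v'\|^2)+\ip{\chi(x,v)}\nu+C\|\nu\|^2.\label{eq:step}
\end{gather}
For SULD, \eqref{eq:step} is asserted under the condition $h^2\|v'\|\le1$.
\end{lemma}

\begin{lemma}\label{lem:loc}
Let $(x_k,v_k)_{0\le k\le n}$ follow \eqref{eq:scheme}, and suppose that for some $S\le c$,
\[
h\sum_{k=0}^n\|v_k\|^2\le S^2,\qquad\sum_{k=1}^n\|\nu_k\|^2\le S^2,\qquad\max_{k\le n}\Big\|\sum_{l=1}^k\xi_l\Big\|\le S .
\]
Then there is a critical point $x_c$ with $\max_k\|x_k-x_c\|\le CS$ and
\[
\min_k\cE(x_k,v_k)-CS^2\le F(x_c)\le\max_k\cE(x_k,v_k)+CS^2 .
\]
\end{lemma}

Let $\omega\in(0,1)$ be a small number, to be fixed in Step 4. Until then, constants do not depend on $\omega$.

\medskip\noindent\emph{Step 1: removing the stiff thermal motion.}
Let $H_i=\nabla^2F(x_{in})$, and let $P_i$ be its spectral projection for $[1,\infty)$. Let $(w^i_k,u^i_k)_{k\ge0}$ solve \eqref{eq:scheme} for the potential $\frac12\ip w{H_iw}$, started from zero. Its input is $(P_i\xi_k,P_i\zeta_k)$ for $in<k\le(i+1)n$, and zero at all other steps. For these same $k$, put $\bar\nu_k=(\bar\xi_k,\bar\zeta_k)=((I-P_i)\xi_k,(I-P_i)\zeta_k)$. Define the adapted processes
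\[
w_k=\sum_iw_k^i,\qquad\bar x_k=x_k-w_k,\qquad\bar v_k=v_k-\sum_iu_k^i .
\]
Then $(\bar x_k,\bar v_k)$ starts from $(x_0,0)$ and follows \eqref{eq:scheme} for $F$, with input
\begin{equation}\label{eq:f}
\hat\nu_{k+1}=\bar\nu_{k+1}-(bf_k,0),\qquad
f_k=\sum_i\Big(\int_0^1\nabla^2F(\bar x_k+sw_k)\,ds-H_i\Big)w_k^i .
\end{equation}
Write $\cE_k=\cE(\bar x_k,\bar v_k)$ and $\chi_k=\chi(\bar x_k,\bar v_k)$.

\medskip\noindent\emph{Step 2: a good event.}
There is an absolute $\vartheta\in(0,1)$ such that, for each $i$, the following bounds hold with probability at least $1-5e^{\de-c\omega^3\beta}$:
\begin{align}
&\|w_k^i\|\le\omega\vartheta^{j-i}\qquad(k\in I_j,\ j\ge i),\label{eq:G1}\\
&\sum_{in<l\le k}\|\bar\nu_l\|^2\le\omega^2,\qquad\Big\|\sum_{in<l\le k}\bar\xi_l\Big\|\le\omega\qquad(k\in I_i),\label{eq:G2}\\
&\Big|\sum_{in\le l<k}\ip{\chi_l}{\bar\nu_{l+1}}\Big|\le\omega^2+\omega h\sum_{in\le l<k}\|\chi_l\|^2\qquad(k\in I_i).\label{eq:G3}
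\end{align}
To see this, condition on $\cF_{in}$. By \eqref{eq:N}, the rank of $I-P_i$ is at most $\de$, and so is the trace of the inverse of $H_i$ on the range of $P_i$. Lemma~\ref{lem:noise} controls $(w^i,H_i^{-1/2}u^i)$ during window $i$, and Lemma~\ref{lem:linear}(i) gives its decay afterwards. This proves \eqref{eq:G1}. Lemma~\ref{lem:gauss}, applied to the concatenation of the $\bar\nu_l$ and to the partial sums of the $\bar\xi_l$, gives \eqref{eq:G2}. Finally, by \eqref{eq:cov},
\[
\exp\Big\{\tfrac25\omega\beta\Big(\pm\sum_{in\le l<k}\ip{\chi_l}{\bar\nu_{l+1}}-\omega h\sum_{in\le l<k}\|\chi_l\|^2\Big)\Big\}
\]
is a supermartingale for either sign. The maximal inequality gives \eqref{eq:G3}.

The rest of the proof is deterministic, on the event that \eqref{eq:G1}--\eqref{eq:G3} hold for all $i<J$.

\medskip\noindent\emph{Step 3: an energy with memory.}
For $k\in I_j$ define
\[
D_j(k)=h\sum_{l=jn}^k\|\bar v_l\|^2,\qquad Y_j=\sum_{i<j}\vartheta^{j-i}D_i,\qquad S_j(k)^2=\omega^2+Y_j+D_j(k).
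\]
An omitted argument means the last index of the window. By \eqref{eq:scheme} and \eqref{eq:G2}, the length of the path of $\bar x$ from step $jn$ to step $k$ is at most $2\sqrt{D_j(k)}+\omega$. By \eqref{eq:G1}, $\|w_k\|\le C\omega$. So the matrix multiplying $w_k^i$ in \eqref{eq:f} has norm at most $\|\bar x_k-\bar x_{in}\|+C\omega$. Exchanging sums and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:fbound}
\|f_k\|\le C\omega\sum_{i\le j}\vartheta^{j-i}\Big(\omega+\sqrt{D_j(k)}+\sum_{i\le l<j}(\omega+\sqrt{D_l})\Big)\le C\omega S_j(k).
\end{equation}
Together with \eqref{eq:G2} and \eqref{eq:chi}, this gives the following bounds for sums over $jn\le l<k$:
\begin{gather*}
\sum\|\hat\nu_{l+1}\|^2\le2\omega^2+C\omega^2S_j(k)^2,\qquad h\sum\|\chi_l\|^2\le CS_j(k)^2,\\
b\sum\|\chi_l\|\|f_l\|\le C\omega S_j(k)^2 .
\end{gather*}
For SULD, assume for now that $h^2\|\bar v_l\|\le1$ at all steps considered; Step 5 verifies this. Summing \eqref{eq:step} and using \eqref{eq:G3}, we obtain for $k'\le k$ in $I_j$
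\begin{equation}\label{eq:window}
\cE_k-\cE_{k'}\le-\frac h4\sum_{k'\le l<k}(\|\bar v_l\|^2+\|\bar v_{l+1}\|^2)+C\omega^2+C\omega S_j(k)^2 .
\end{equation}
Put $\cL_j=\cE_{jn}+Y_j/8$, so that $\cL_0=F(x_0)$ and $\cL_j\ge\inf F$. Since $Y_{j+1}=\vartheta(Y_j+D_j)$, for small $\omega$ we have
\begin{equation}\label{eq:L}
\cL_{j+1}-\cL_j\le-\frac{D_j}8-\frac{1-\vartheta}8Y_j+C\omega^2+C\omega S_j^2\le C_1\omega^2-c_1S_j^2
\end{equation}
with absolute constants $c_1,C_1$.

\medskip\noindent\emph{Step 4: counting windows.}
Call window $j$ \emph{slow} if $S_j\le s$, where $s$ is a small absolute constant, and \emph{fast} otherwise. By \eqref{eq:G2} and \eqref{eq:fbound}, Lemma~\ref{lem:loc} applies to $(\bar x,\bar v)$ on a slow window, with $S=CS_j$. Since $\|w_k\|\le C\omega\le CS_j$, we can fix $s$ so that every slow window rests at the critical point given by that lemma. Consecutive slow windows share an index, so they rest at the same point.

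We claim that $\cL$ increases by at most $C_2\omega^2$ along any run of consecutive slow windows, whatever its length. Let $x_c$ be the critical point of the run. By \eqref{eq:L}, $\cL$ can increase only on windows with $c_1S_j^2<C_1\omega^2$. On such a window $Y_{j+1}\le C\omega^2$. Also, \eqref{eq:window} gives
\[
\cE_{jn}\ge\max_{k\in I_j}\cE_k-C\omega^2,\qquad\cE_{(j+1)n}\le\min_{k\in I_j}\cE_k+C\omega^2 .
\]
Lemma~\ref{lem:loc} then yields
\[
\cL_j\ge F(x_c)-C\omega^2,\qquad\cL_{j+1}\le F(x_c)+C\omega^2 .
\]
If the run contains such windows, apply the first inequality to the first of them and the second inequality to the last. Before the first and after the last, $\cL$ does not increase. This proves the claim.

Suppose that $Q$ of the first $j\le J$ windows are fast. The others form at most $Q+1$ runs. We now fix $\omega$ as a sufficiently small absolute constant, and obtain
\begin{equation}\label{eq:count}
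0\le\cL_j-\inf F\le N-1+(Q+1)C_2\omega^2-Q(c_1s^2-C_1\omega^2)\le N-\tfrac12c_1s^2Q .
\end{equation}
Hence $Q\le CN$, as required.

\medskip\noindent\emph{Step 5: the velocity condition for SULD.}
We have $\bar v_0=0$. Suppose that $h^2\|\bar v_l\|\le1$ for all $l\le k$, where $jn\le k<(j+1)n$ and $j<J$. Then \eqref{eq:count} holds for this $j$, so $\cE_{jn}-\inf F\le N$, $Y_j\le8N$ and $\|\bar v_{jn}\|^2\le4N$. Inequality \eqref{eq:window} holds up to $k$. Taking $k'=jn$ in it gives $\cE_k-\inf F+D_j(k)/8\le CN$.

By Lemma~\ref{lem:energy}, \eqref{eq:fbound} and the standard bound $\|\nabla F\|^2\le2\kappa(F-\inf F)$,
\[
\|\bar v_{k+1}\|\le\|\bar v_k\|+h\|\nabla F(\bar x_k)\|+h\|f_k\|+\omega\le C\sqrt N .
\]
This is at most $h^{-2}$ because $h\le cN^{-1/4}$, which completes the induction. \qed

\subsubsection{Proof of Proposition~\ref{prop:saddle}}\label{sec:saddle}

We may assume that $t$ exceeds a large absolute constant, since otherwise the bound is trivial. Let $H=\nabla^2F(x_c)$. Let $-\theta^2$ be its negative eigenvalue \emph{closest to zero}, with unit eigenvector $e$. Put $\tau=h\theta$, $\ell=\lceil1/\tau\rceil\le n$ and $K=tn$.

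By \eqref{eq:cov} we can write
\[
\xi_k=\xi_k^\perp+\varsigma\ell^{-1/2}\,\Xi\,e\,\mathbf 1_{k\le\ell},
\]
where $\Xi$ is a standard normal variable independent of all $\xi_k^\perp$ and $\zeta_k$. Fix the latter variables. It suffices to show that the values of $\Xi$ for which the trajectory stays in the ball form a set of diameter at most $C\sqrt\beta e^{-t/12}$.

Take two such values $\Xi,\Xi'$, and let $y_k$ be the difference of the two positions. Put $\alpha=\varsigma\ell^{-1/2}(\Xi-\Xi')$ and
\begin{equation}\label{eq:amp}
\mathsf a=\ell|\alpha|/\theta\ge\beta^{-1/2}\theta^{-3/2}|\Xi-\Xi'| .
\end{equation}
On the ball, the Hessian is within $r$ of $H$. So for $k\le K$,
\[
y_k=\sum_{j<k}G_{k-1-j}(H)f_j,\qquad f_j=\alpha e\mathbf 1_{j<\ell}+\epsilon_j,\qquad\|\epsilon_j\|\le hr\|y_j\| .
\]
On the negative spectral subspace of $H$, let $\Gamma=\mu_+(H)$ and $\Phi=\varphi_+(H)$, and extend $\Phi$ by zero. Lemma~\ref{lem:linear} and the choice of $\theta$ give $\|\Gamma^{-k}\|\le e^{-k\tau/3}$ and $\|\Phi\|\le C$. The remainder $G_k(H)-\Gamma^k\Phi$ has norm at most $Ce^{-ckh}$, and it maps $e$ to a vector of norm at most $C/\theta$. Hence $u_k=\sum_{j<k}\Gamma^{k-1-j}\Phi f_j$ satisfies
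\begin{equation}\label{eq:stable}
\|y_k-u_k\|\le C\mathsf a+Cr\max_{j\le k}\|y_j\| .
\end{equation}
In particular $\|u_K\|\le C(1+\mathsf a)$, because $\|y_j\|\le2r$.

We now solve for the unstable part backwards from time $K$:
\begin{equation}\label{eq:back}
u_k=\Gamma^{k-K}u_K-\alpha\sum_{k\le j<\ell}\Gamma^{k-1-j}\Phi e-\sum_{k\le j<K}\Gamma^{k-1-j}\Phi\epsilon_j .
\end{equation}
Let $\Theta=\max_{k\le K}e^{-k\tau/6}\|y_k\|$. The first term of \eqref{eq:back} has norm at most $e^{(k-K)\tau/6}\|u_K\|$. The third has norm at most $Cr\Theta e^{k\tau/6}$, as $h\le\tau$. The second has norm at most $C\mathsf a$. For $k=0$ it also has norm at least $c\,\mathsf a$, since $\mu_+(-\theta^2)^\ell\le e^4$. Combining \eqref{eq:back} with \eqref{eq:stable}, and then using \eqref{eq:back} with $u_0=0$, we find
\[
\Theta\le e^{-K\tau/6}\|u_K\|+C\mathsf a+Cr\Theta,\qquad
c\,\mathsf a\le e^{-K\tau/6}\|u_K\|+Cr\Theta .
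\]
For small $r$ these imply $\mathsf a\le Ce^{-K\tau/6}(1+\mathsf a)$. Since $K\tau\ge t\theta$ is large, $\mathsf a\le Ce^{-t\theta/6}$. Finally, \eqref{eq:amp} and $2t\theta\ge t+\theta$ give
\[
|\Xi-\Xi'|\le C\sqrt\beta\,\theta^{3/2}e^{-t\theta/6}\le C\sqrt\beta\,e^{-t/12},
\]
which is the required bound. \qed

\subsubsection{Proofs of auxiliary results}\label{sec:aux}

We use the trapezoid bound for a $1$-Lipschitz Hessian:
\begin{equation}\label{eq:trap}
\big|F(x')-F(x)-\tfrac12\ip{\nabla F(x)+\nabla F(x')}{x'-x}\big|\le\tfrac1{12}\|x'-x\|^3 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Write $g=\nabla F(x)$ and $g'=\nabla F(x')$. In both energies, the coefficient of $\|v\|^2$ is $\frac12+\mathcal O(h)$. The cross term has modulus at most $\frac12h^2\|g\|^2+\frac18\|v\|^2$. Since $\|g\|^2\le2\kappa(F(x)-\inf F)$, the lower bound on $\cE$ follows. The identity
\begin{equation}\label{eq:g}
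bg=av-v'+\xi
\end{equation}
gives $h\|g\|\le C(\|v\|+\|v'\|+\|\nu\|)$. So \eqref{eq:chi} holds for any $\chi$ with $\|\chi\|\le C(\|v\|+h\|g\|)$. Both choices of $\chi$ below have this property.

\emph{ULD.} By smoothness and $\kappa h\le c_0$,
\[
F(x')-F(x)\le\ip g{pv+qv'}+\ip{hg}\zeta+Cc_0h(\|v\|^2+\|v'\|^2+\|\zeta\|^2).
\]
Insert \eqref{eq:g} in the first term. The part without $\xi$ satisfies
\[
\frac{\ip{av-v'}{pv+qv'}}b\le\frac{ap+q}{2b}(\|v\|^2-\|v'\|^2)-\frac{q-ap-|aq-p|}{2b}(\|v\|^2+\|v'\|^2).
\]
By \eqref{eq:p}, $q-ap=\frac43h^2+\mathcal O(h^3)$ and $aq-p=-\frac23h^2+\mathcal O(h^3)$. The last fraction is therefore $h/3+\mathcal O(h^2)$. The part with $\xi$ equals $b^{-1}\ip\xi{pv+q(av-bg)}+b^{-1}q\|\xi\|^2$. For small $c_0$ this proves \eqref{eq:step}, with $\chi=(b^{-1}(pv+q(av-bg)),\,hg)$.

\emph{SULD.} Let $T=F(x')-F(x)-\frac h{1+a}\ip{g+ag'}{v'}$. By \eqref{eq:trap}, $\frac{1-a}{1+a}=\tanh h\le h$ and $h^2\|v'\|\le1$,
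\[
T\le\frac{h^3\|v'\|^3}{12}+\frac{(1-a)h}{2(1+a)}\ip{g'-g}{v'}\le\Big(\frac1{12}+\frac{\kappa h^2}2\Big)h\|v'\|^2\le h\|v'\|^2 .
\]
The energy increment equals
\[
T+\frac h{1+a}\ip g{v'+av}+\Big(\frac{a^2h}{(1+a)b}+\frac h2\Big)(\|v'\|^2-\|v\|^2).
\]
By \eqref{eq:g}, $b\ip g{v'+av}=a^2\|v\|^2-\|v'\|^2+\ip\xi{2av-bg}+\|\xi\|^2$. Since $1-a=2b$, the increment becomes
\[
T-\frac{3h}2\|v'\|^2-\frac h2\|v\|^2+\frac h{(1+a)b}\big(\ip\xi{2av-bg}+\|\xi\|^2\big).
\]
This proves \eqref{eq:step}, with $\chi=(\frac h{(1+a)b}(2av-bg),\,0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
The path $(x_k)$ has length at most $3S$. Choose $k_1\le n/3$ and $k_2\ge2n/3$ with $\|v_{k_1}\|,\|v_{k_2}\|\le2S$. All sums and averages over $k$ below are over $k_1\le k<k_2$. Note that $b(k_2-k_1)\ge c$. With $g_k=\nabla F(x_k)$ and $\phi_k=v_k-\sum_{l=1}^k\xi_l$, the scheme gives
\begin{equation}\label{eq:tel}
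bg_k=\phi_k-\phi_{k+1}-2bv_k .
\end{equation}
Summing shows that the average of the $g_k$ has norm at most $CS$. Let $\hat x$ be the average of the $x_k$. When we average the Taylor expansion of $\nabla F$ at $\hat x$, the linear term cancels. Thus $\|\nabla F(\hat x)\|\le CS+CS^2$. Lemma~\ref{lem:morse} now gives a critical point $x_c$ such that $y_k=x_k-x_c$ satisfies $\|y_k\|\le CS$ for all $k\le n$.

Next, pair \eqref{eq:tel} with $y_k$ and sum by parts:
\[
b\sum\ip{g_k}{y_k}=\ip{\phi_{k_1}}{y_{k_1}}-\ip{\phi_{k_2}}{y_{k_2}}+\sum\ip{\phi_{k+1}}{y_{k+1}-y_k}-2b\sum\ip{v_k}{y_k}.
\]
We have $\|\phi_k\|\le\|v_k\|+S$ and $\|y_{k+1}-y_k\|\le h(\|v_k\|+\|v_{k+1}\|+\|\zeta_{k+1}\|)$. So each of the four terms on the right is $\mathcal O(S^2)$. By \eqref{eq:trap}, $F(x_k)-F(x_c)=\frac12\ip{g_k}{y_k}+\mathcal O(S^3)$. The average of $F(x_k)$ is therefore $F(x_c)+\mathcal O(S^2)$. By \eqref{eq:chi}, the same is true of the average of $\cE(x_k,v_k)$.
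\end{proof}

\section{Proof of results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
(i) Given $\cF_k$, the vector $x_{k+n+1}$ is Gaussian, with independent coordinates in an eigenbasis of $H$. By \eqref{eq:obs} and \eqref{eq:cov}, its variance in the direction of the eigenvalue $\lambda$ is
\[
\E\sum_{j=0}^n[A_\lambda^j\varpi_1]_1^2\ge\frac ch\,\E\|\varpi_1\|^2\ge\frac c{\beta\lambda}.
\]
Let $G\sim\mathcal N(0,cH^{-1}/\beta)$ and $\pi=\PP(\|G\|>\varepsilon)$. By Anderson's inequality \cite{And}, the centered Gaussian measure of a ball of given radius is largest when the ball is centered at the origin. Hence $\PP(\|x_{k+n+1}\|\le\varepsilon\mid\cF_k)\le1-\pi$.

The time interval contains at least $\cT/4$ consecutive blocks of $n+1$ steps. So $1-\delta\le e^{-\pi\cT/4}$, which gives $\pi\le8\delta/\cT<1/12$.

Since $\E\|G\|^4\le3(\E\|G\|^2)^2$, the Paley--Zygmund inequality gives $\PP(\|G\|^2>\frac12\E\|G\|^2)\ge1/12$. Thus $\beta\varepsilon^2\ge c\tr H^{-1}$. The coordinate with $\lambda=1$ alone gives $\pi\ge\frac12e^{-C\beta\varepsilon^2}$. Thus $C\beta\varepsilon^2\ge\log(\cT/(16\delta))\ge\frac12\log(\cT/\delta)$.

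(ii) For ULD, $\det A_\kappa=1+b(p\kappa-2)$. The function $p$ in \eqref{eq:p} is increasing in $h$ and at least $h/2-h^2/6$. At $h=6/\kappa\le1/2$ this gives $p\kappa\ge5/2$. So the determinant exceeds one for all $h\ge6/\kappa$.

For SULD, $\det(A_\kappa+I)=(1+a)(2-\frac12\kappa h\tanh h)$. This is negative for $h\ge3/\sqrt\kappa$, so $A_\kappa$ has an eigenvalue below $-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The objective.} Let $\phi$ be smooth and even, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $\phi'<0$ on $(1,2)$. Let $U$ be smooth and even, with $U(t)=-t^2/2$ on $[-2,2]$ and $U''=1$ for large $|t|$, and with non-degenerate minima at $\pm3$ as its only nonzero critical points. Put $\Psi(t)=\int_0^t2u\phi(2u)\,du\ge0$. Then $\Psi(t)=t^2$ for $|t|\le1/2$, and $\Psi$ is constant for $|t|\ge1$. On $[-2,2]$ we have $(U+\Psi)'(t)=t(2\phi(2t)-1)$, so all critical points of $U+\Psi$ are non-degenerate. Using superscripts for coordinates, define
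\[
F_0(x)=\sum_{i=1}^KU(x^i)+\sum_{i=2}^K\phi(x^{i-1})\Psi(x^i),\qquad x\in\R^K .
\]
Its Hessian is tridiagonal, with uniformly bounded and Lipschitz entries. So the Hessian has norm and Lipschitz constant at most $C$. Also $F_0(0)-\inf F_0\le CK$.

If $1\le x^i\le2$, then $\partial_iF_0\le U'(x^i)\le-1$, and symmetrically if $-2\le x^i\le-1$. So wherever $\|\nabla F_0\|<1$, each $\phi(x^i)$ is locally equal to $0$ or $1$. There $F_0$ is locally a sum of one-variable functions, each equal to $U$ or $U+\Psi$. Consequently $\|\nabla F_0\|\le c$ implies $\min_j|\lambda_j(\nabla^2F_0)|\ge c$. Induction on $i$ also shows that every local minimum has $|x^i|=3$ for all $i$.

Now set
\[
F(x^0,x)=\frac\kappa2(x^0)^2+\alpha s^2F_0(x/s),
\]
where first $\alpha\ge1$ and then $s\ge1$ are chosen as large absolute constants. For $\kappa\ge C$, this function satisfies Assumptions~\ref{as:smooth}(i) and \ref{as:morse} with $m=\rho=1$, and $N\le CK$.

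\emph{The dynamics.} For $2\le i\le K$, the function $\partial_iF-\alpha x^i$ has modulus at most $C|x^i|$. It vanishes when $|x^{i-1}|\le s/2$ and $|x^i|\le s/2$. Let $w^i_k$ be the position in the scalar linear scheme with curvature $\alpha$, started from zero and driven by the $i$th coordinate of the noise. Since $h\le c$, Lemmas~\ref{lem:linear} and \ref{lem:noise} apply to it with $\alpha$ in place of $\kappa$. Outside an event of probability at most $CK^2e^{-c\sqrt\beta}\log\beta\le1/10$,
\[
|w_k^i|\le\beta^{-1/4}\qquad\text{for all }2\le i\le K\text{ and }kh\le K\log\beta .
\]
Let $k_i$ be the first $k$ with $|x_k^i|>s/2$. For $2\le i\le K$ and $k\le k_i$ in this time range, variation of constants gives
\[
|x_k^i|\le\beta^{-1/4}+Ch\sum_{k_{i-1}\le j<k}|x_j^i| .
\]
By Gronwall's inequality, $|x_k^i|\le\beta^{-1/4}e^{Ch(k-k_{i-1})_+}$. So if $k_i$ lies in the time range, then $h(k_i-k_{i-1})\ge c\log\beta$. It follows that $hk_K>cK\log\beta$. Before step $k_K$, the distance to every local minimum is at least $5s/2\ge1$. This proves (i).

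For LD, the same rescaling gives the LD recursion with stepsize $h=m\eta$. The linear kernel is now $(1-h\alpha)^k$. It is at most $e^{-kh}$, and its inverse is bounded for $k\le n$. The proof of Lemma~\ref{lem:noise} and the argument above use only these two properties of the kernel, so (ii) follows in the same way.
\end{proof}

\section{Supporting technical lemmas}

\begin{lemma}\label{lem:gauss}
Let $M_1,\dots,M_K$ be partial sums of independent centered Gaussian vectors, and let $\Sigma$ be the covariance of $M_K$. For $u\ge0$,
\[
\PP\Big(\max_k\|M_k\|^2>2\tr\Sigma+4\|\Sigma\|u\Big)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
We may assume $\Sigma\ne0$. The submartingale $\exp(\|M_k\|^2/(4\|\Sigma\|))$ has terminal mean
\[
\prod_j\Big(1-\frac{\lambda_j(\Sigma)}{2\|\Sigma\|}\Big)^{-1/2}\le\exp\frac{\tr\Sigma}{2\|\Sigma\|}.
\]
Apply Doob's inequality.
\end{proof}

\begin{lemma}\label{lem:morse}
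Let Assumptions~\ref{as:smooth}(i) and \ref{as:morse} hold with $m=\rho=1$. If $\|\nabla F(x)\|\le1/4$, there is a critical point within distance $2\|\nabla F(x)\|$ of $x$. Distinct critical points are at distance at least $2$ from each other.
\end{lemma}

\begin{proof}
Let $H=\nabla^2F(x)$, so that $\|H^{-1}\|\le1$. On the closed ball of radius $2\|\nabla F(x)\|$ around $x$, the map $y\mapsto y-H^{-1}\nabla F(y)$ is $\frac12$-Lipschitz. It moves the center by at most $\|\nabla F(x)\|$, so it maps the ball into itself and has a fixed point. For the second claim, a critical point $x_c$ satisfies $\|\nabla F(x_c+y)\|\ge\|y\|-\|y\|^2/2$, which is positive for $0<\|y\|<2$.
\end{proof}

\end{document}
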